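\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\V}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bt}{\bar\theta}
\newcommand{\ka}{\kappa}

\begin{document}

\title{What the Liu and West Filter Learns from a\\ Densely Observed Differential Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parameters of an ordinary differential equation (ODE) can be estimated quickly by relaxing the equation to a state space model and running the Liu and West filter, but the resulting posteriors have been seen to be too wide. We determine what this procedure computes, in the absence of Monte Carlo error, as the number $n$ of observations on a fixed interval grows. The vector field is affine in the parameter and may be nonlinear in the state. If the shrinkage factor $a$ is fixed, the filter returns the prior covariance in the limit. If $a\to1$ with $1-a$ at least of order $n^{-1/2}$, and the parameter Jacobian has full row rank, the output converges in total variation to an explicit nonrandom normal law. The error of its mean is projected onto the kernel of the Jacobian in the first instant, and afterwards moves by parallel transport along the trajectory. The Mahalanobis distance between the estimate and the truth is therefore a constant of motion. The exponent $1/2$ is sharp.
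\end{abstract}

\section{Introduction}

Regression models whose mean solves an ODE are common in ecology, chemistry and physiology. Their posteriors contract at the rate $n^{-1/2}$ under regularity conditions (Bhaumik and Ghosal, 2017), but are expensive to compute, because each new parameter value requires a new numerical solution. Sequential methods avoid this cost by advancing the state and the parameter together, one observation at a time.

Liu and West (2001) proposed a widely used device for doing so. At every step the parameter particles are shrunk towards their mean by a factor $a$ and then perturbed, so that their mean and covariance are unchanged. Arnold et al.\ (2013) developed particle filters for ODE models. Lee, Lee and Dass (2017) added a small noise of variance $u^2$ to each Runge--Kutta step and applied the extended Liu and West filter of Rios and Lopes (2013) with $a=0.95$. They proved that the posterior of the relaxed model approaches the true posterior as $u$ and the mesh size decrease. Their theorems concern a static parameter and do not cover the shrinkage step. In their experiment on Newton's law of cooling, the filtered posterior stayed wider than the true one at $u^2=10^{-5}$, and refining the mesh did not close the gap.

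The bias due to artificial parameter dynamics is regarded as hard to quantify (Kantas et al., 2015). Ionides et al.\ (2011) justified vanishing perturbations as a tool for maximizing the likelihood. Carmier et al.\ (2017) showed, in a linear Gaussian model, that repeated kernel smoothing keeps the variance away from zero by inflating it at every step, which is the effect that shrinkage is designed to remove. Chen et al.\ (2024) proved consistency for vanishing random walk perturbations and stationary or periodic data over a growing horizon. Fischer et al.\ (2026) found that a latent force in a Gaussian ODE filter stops learning from the data when the state diffusion is very small or very large. We know of no limit theorem for the Liu and West filter when a single trajectory is observed more and more densely.

In this paper, we ask what the filter of Lee, Lee and Dass converges to in that limit. The answer is explicit. Let $h$ be the sampling interval, $\sigma^2$ the error variance and $F_*(t)$ the parameter Jacobian of the vector field along the true trajectory. The precision gained by time $t$ is asymptotically
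\[
\frac{h}{\sigma^2(1-a)^2}\int_0^tF_*(s)^\top F_*(s)\,ds ,
\]
which \emph{decreases} as the sampling becomes denser. As $a\to1$, the error of the mean is confined to the moving subspace $\ker F_*(t)$, where it turns without changing its Mahalanobis length. These statements are proved for the exact nonlinear filter, with no Gaussian approximation. They hold even when $u=0$.

The motion of the error has deterministic relatives. Continual projection onto a moving subspace produces the parallel transport of Kato (1950), as in quantum Zeno dynamics (Burgarth et al., 2013). In adaptive control, a very large gain is known to slow down gradient identification (Sondhi and Mitra, 1976; Chitour et al., 2020). Our contribution is to show that a Bayesian filter is driven into this regime by the abundance of data, and to find its full limit law. The proof uses Gaussian integration by parts, which Doucet et al.\ (2013) applied to perturbed parameters in another limit.

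Section \ref{sec:model} defines the model and the filter. Section \ref{sec:limit} states the limit theorems and their consequences for tuning. Two examples are solved in section \ref{sec:ex}, and section \ref{sec:disc} discusses the scope of the results. All proofs are in the appendix.

\section{The Differential Equation Model and the Filter}\label{sec:model}

\subsection{The differential equation model}
Let $x^*(t)\in\bbR^p$, $0\le t\le T$, solve
\[
\dot x=f(x;\theta)=f_0(x)+F(x)\theta,\qquad x(0)=x_0,
\]
at the true value $\theta^*\in\bbR^q$, and put $F_*(t)=F(x^*(t))$. With $h=T/n$ and $t_i=ih$, we observe
\[
y_i=x^*(t_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}\sim N(0,\sigma^2I_p),\qquad i=1,\dots,n.
\]
To isolate the treatment of $\theta$, we give the filter the true $x_0$ and $\sigma^2$. The prior is $N(\bt_0,V_0)$ with $V_0$ positive definite. We write $g(x;\theta)$ for the fourth order Runge--Kutta map over time $h$, with any fixed number of substeps, and $|\cdot|$ for the Euclidean or operator norm.

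\subsection{The relaxed model with Liu and West evolution}
Let $0<a<1$ and $u\ge0$. The dynamic model of Lee, Lee and Dass (2017, section 3), started from $\theta_0\sim N(\bt_0,V_0)$, is
\begin{equation}\label{LW}
\begin{split}
\theta_i&=a\theta_{i-1}+(1-a)\bt_{i-1}+(1-a^2)^{1/2}V_{i-1}^{1/2}\xi_i,\\
x_i&=g(x_{i-1};\theta_i)+u\eta_i,
\end{split}
\end{equation}
where the $\xi_i$ and $\eta_i$ are independent standard normal vectors. The coefficients are defined recursively from the data. Given $(\bt_k,V_k)$ for $k<i$, let $Q$ be the law of \eqref{LW} up to step $i$, and let
\[
d\Pi_i\propto\exp\Big(-\frac1{2\sigma^2}\sum_{k=1}^i|y_k-x_k|^2\Big)\,dQ .
\]
The \emph{filtered posterior} $\pi_i$ is the law of $\theta_i$ under $\Pi_i$, and $\bt_i$ and $V_i$ are its mean and covariance. This is the distribution that the particles are meant to sample.

\section{Limit of the Filtered Posterior}\label{sec:limit}

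The tuning parameters $a$ and $u$ may depend on $n$. Write $\ka=1-a$. We use the following assumptions.
\begin{itemize}
\item[A1.] $f_0$ and $F$ are bounded and have bounded continuous derivatives of orders one and two.
\item[A2.] $h/\ka^2\to\alpha\in[0,\infty)$ and $u^2=O(h^2/\ka)$.
\item[A3.] $F_*(t)$ has rank $p$ for every $t\in[0,T]$.
\end{itemize}
In A2, $\alpha=0$ means $1-a\gg n^{-1/2}$, and $\alpha>0$ means that $1-a$ is of order $n^{-1/2}$. The condition on $u$ allows every $u=O(1/n)$.

\subsection{The limit when the shrinkage factor is fixed}
The first result covers the usual tuning and needs no rank condition.

\begin{theorem}\label{fixed}
Suppose A1 and A2 hold and $a$ stays away from $1$. Then $\max_{i\le n}|\bt_i|=O_P(1)$,
\[
\max_{i\le n}|V_i-V_0|=O_P\Big(\frac{\log n}{n}\Big)\quad\text{and}\quad
\max_{i\le n}\|\pi_i-N(\bt_i,V_0)\|_{TV}\overset{P}\to0 .
\]
\end{theorem}

\subsection{The limit as the shrinkage factor tends to one}
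Define
\[
J(t)=V_0^{-1}+\frac{\alpha}{\sigma^2}\int_0^tF_*(s)^\top F_*(s)\,ds,\qquad G(t)=F_*(t)J(t)^{-1}F_*(t)^\top .
\]
Under A3 the matrix $G(t)$ is invertible. Let $\delta(t)\in\bbR^q$ solve the linear equation
\begin{equation}\label{transport}
\dot\delta=-J^{-1}F_*^\top G^{-1}\dot F_*\,\delta,\qquad
\delta(0)=\big(I-V_0F_*(0)^\top G(0)^{-1}F_*(0)\big)(\bt_0-\theta^*).
\end{equation}
Thus $\delta(0)$ is the projection of the prior error onto $\ker F_*(0)$, orthogonal for the inner product $V_0^{-1}$.

\begin{theorem}\label{main}
Suppose A1--A3 hold and $a\to1$. Then, for every $\varepsilon\in(0,T]$,
\[
\max_{i:\,t_i\ge\varepsilon}\Big\{|\bt_i-\theta^*-\delta(t_i)|+|V_i-J(t_i)^{-1}|
+\big\|\pi_i-N\big(\theta^*+\delta(t_i),J(t_i)^{-1}\big)\big\|_{TV}\Big\}\overset{P}\to0 .
\]
The same holds if the mean and covariance of the normal prior depend on the data and converge in probability to $\bt_0$ and $V_0$.
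\end{theorem}

Equation \eqref{transport} gives $\frac d{dt}(F_*\delta)=0$, so $\delta(t)\in\ker F_*(t)$. It also shows that $\dot\delta$ is $J$-orthogonal to this kernel. These two properties define parallel transport. They imply
\begin{equation}\label{conserve}
\frac d{dt}\,\delta^\top J\delta=\frac{\alpha}{\sigma^2}|F_*\delta|^2+2\delta^\top J\dot\delta=0 .
\end{equation}
With $\Lambda^2=\delta(0)^\top V_0^{-1}\delta(0)$, Theorem \ref{main} therefore yields the conservation law
\[
(\bt_i-\theta^*)^\top V_i^{-1}(\bt_i-\theta^*)\overset P\to\Lambda^2\qquad\text{uniformly over } t_i\ge\varepsilon .
\]
The number $\Lambda$ depends only on $\bt_0-\theta^*$, $V_0$ and $F(x_0)$. Whether a credible ellipsoid covers $\theta^*$ is thus decided in the first instant, whatever the later course of the trajectory.

If $q=p$, then $\delta=0$ and the mean is consistent, although the posterior does not contract. If $q>p$, the mean is inconsistent unless $\bt_0-\theta^*$ lies in the $p$-dimensional range of $V_0F(x_0)^\top$.

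The following heuristic may help in reading the proof. The first line of \eqref{LW} preserves the covariance of $\theta$, but multiplies its covariance with the state by $a$. A Runge--Kutta step adds about $hF_*V$ to the latter, which therefore settles at $(h/\ka)F_*V$. Each observation then contributes the precision $(h/\ka)^2F_*^\top F_*/\sigma^2$, and these contributions add up to $J-V_0^{-1}$. Meanwhile the mean moves in the range of $VF_*^\top$, and it needs only a time of order $\sqrt\ka$ to match the current velocity of the trajectory. It is in effect projected continually onto the set $\{\theta:F_*(t)(\theta-\theta^*)=0\}$.

\subsection{Choice of the shrinkage factor and the refinement step}
The two theorems locate the tuning at which the filter begins to learn.

\begin{corollary}\label{threshold}
Suppose A1 and A3 hold and $u^2=O(h^2/\ka)$.
\begin{itemize}
\item[(i)] If $\pi_n$ concentrates at $\theta^*$ in probability, then $\sqrt n(1-a)\to0$.
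\item[(ii)] If $\int_0^TF_*^\top F_*\,dt$ has least eigenvalue $\lambda_*>0$ and $1-a=cn^{-1/2}$, then $\int|\theta-\theta^*|^2\pi_n(d\theta)$ converges in probability to a positive constant not exceeding $(q+\Lambda^2)\sigma^2c^2/(T\lambda_*)$.
\end{itemize}
\end{corollary}

The bound in (ii) vanishes as $c\to0$, so the exponent $1/2$ in (i) cannot be improved.

Lee, Lee and Dass recommend refining the particles by a second pass through the same data. We consider the version in which each pass starts from the normal law with the final mean and covariance of the previous pass.

\begin{corollary}\label{refine}
Under the assumptions of Theorem \ref{main}, the output of pass $k$ converges to a law $N(\theta^*+\delta^{(k)},J_k^{-1})$ with $J_k=V_0^{-1}+k\alpha\sigma^{-2}\int_0^TF_*^\top F_*\,dt$. The $J_{k+1}$-length of $\delta^{(k+1)}$ equals the $J_k$-length of the $J_k$-orthogonal projection of $\delta^{(k)}$ onto $\ker F(x_0)$. In particular, if $x^*(T)=x_0$, then $\delta^{(k)\top}J_k\delta^{(k)}=\Lambda^2$ for every $k$.
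\end{corollary}

When $\alpha=0$, all the benefit of a further pass comes from the jump from $x^*(T)$ back to $x_0$. On a closed orbit there is no benefit.

\section{Examples}\label{sec:ex}
In both examples we multiply $f$ by a smooth compactly supported function equal to one near the trajectory, so that A1 holds. The limits do not depend on this cutoff.

\subsection{Newton's law of cooling}
In affine coordinates the law is $\dot x=\theta_1x+\theta_2$. Here $F(x)=(x,1)$, so A3 holds, and $\ker F_*(t)$ is spanned by $k(t)=(1,-x^*(t))^\top$. By \eqref{conserve} and continuity,
\[
\delta(t)=\pm\Lambda\,k(t)\Big\{k(t)^\top V_0^{-1}k(t)+\frac\alpha{\sigma^2}\int_0^t\big(x^*(s)-x^*(t)\big)^2ds\Big\}^{-1/2},
\]
with the sign of $k(0)^\top V_0^{-1}(\bt_0-\theta^*)$. If $\Lambda>0$, the estimated cooling law is correct at the current temperature and wrong at every other one.

\subsection{Lotka--Volterra equation}
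Let $\dot x_1=x_1(\theta_1-\theta_2x_2)$ and $\dot x_2=-x_2(\theta_3-\theta_4x_1)$, with positive initial populations. Then A3 holds, and the kernel is spanned by $(x_2^*,1,0,0)^\top$ and $(0,0,x_1^*,1)^\top$. If $V_0={\rm diag}(v_1,\dots,v_4)$, equation \eqref{transport} splits into two blocks, each of which satisfies \eqref{conserve}. Hence
\[
\binom{\delta_1(t)}{\delta_2(t)}=c\binom{x_2^*(t)}{1}
\Big\{\frac{x_2^*(t)^2}{v_1}+\frac1{v_2}+\frac\alpha{\sigma^2}\int_0^tx_1^*(s)^2\big(x_2^*(s)-x_2^*(t)\big)^2ds\Big\}^{-1/2},
\]
where $c$ is fixed by $\delta(0)$. The other block is obtained by exchanging the species. For $c\neq0$, the error in the prey growth rate, divided by the error in the predation rate, equals the current number of predators. For $\alpha=0$ the errors are periodic, so twenty population cycles give the same limiting estimate as one.

\section{Discussion}\label{sec:disc}
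Information about the parameter of an ODE reaches the filter through the dependence between the parameter and the state. The Liu and West step erases this dependence within about $1/(1-a)$ observations, which under dense sampling cover a vanishing part of the trajectory. This gives a source of overdispersion that is still present with $u=0$, an accurate solver and no Monte Carlo error. The shrinkage factor should therefore be chosen with the sampling rate in mind.

Our results have limits. They assume a normal prior, known $x_0$ and $\sigma^2$, and a field affine in $\theta$, so they do not apply literally to the simulations of Lee, Lee and Dass. We identify the limiting mean only as $a\to1$, although this convergence may be arbitrarily slow. We have not described the filter for general $1-a=o(n^{-1/2})$, nor the number of particles needed there.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{theorem}{0}

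Dividing $x$, $y$, $f$ and $u$ by $\sigma$, we take $\sigma=1$. Put
\[
F_k=F_*(t_k),\qquad z_k=x_k-x^*(t_k),\qquad w_k=1+|\theta_k|,\qquad L=\sqrt\ka/h .
\]
We use without comment that $a\le e^{-\ka}$ and that, by A2,
\[
\sqrt h\le C\ka,\qquad n\ka\ge c\sqrt n,\qquad \ka L\ge cn^{1/4}.
\]

The first lemma contains all that we need about the observation errors. Let
\[
s_{j,k}=\sum_{l=j}^k\epsilon_l,\qquad
\bar\epsilon_i=\ka^{3/2}\sum_{j=1}^ia^{i-j}s_{j,i},\qquad
R_i=\ka^{3/2}\sum_{j=1}^ie^{-\ka(i-j)/2}|s_{j,i}| .
\]
A \emph{block} is a set of at most $L$ consecutive indices.

\begin{lemma}\label{noise}
Let $\mathcal A_n(K)$ be the event that $|s_{j,k}|^2\le K^2\min\{n,(k-j+1)\log n\}$ for all $j\le k$ and that $\sum_{i\in\mathcal I}R_i\le KL$ for all blocks $\mathcal I$. Then $\lim_{K\to\infty}\liminf_nP(\mathcal A_n(K))=1$. On this event,
\[
|\bar\epsilon_i|\le R_i\le C\sqrt{\log n},\qquad h\sum_{t_i\le t}R_i\le C(t+\sqrt\ka),\qquad
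\max_{\mathcal I}\Big|\sum_{i\in\mathcal I}\bar\epsilon_i\Big|=o(L).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{noise}]
The bounds on $s_{j,k}$ follow from Kolmogorov's inequality and a Gaussian union bound. Next, $\E R_i\le C$ and $\sum_{i\in\mathcal I,\,i>l}|s_{i-l,i}|\le\sqrt L\,(l+1)|(\epsilon_1,\dots,\epsilon_n)|$. So $\sum_{\mathcal I}R_i$ is a seminorm of the error vector with mean at most $CL$ and Lipschitz constant at most $C\sqrt{L/\ka}$. By Gaussian concentration it exceeds $(C+1)L$ with probability at most $e^{-c\ka L}$, and there are at most $n^2$ blocks.

The first two displayed bounds are immediate. For the third, $\sum_{i\in\mathcal I,\,i>l}s_{i-l,i}$ is a sum of $l+1$ sums of errors over blocks. Hence $|\sum_{\mathcal I}\bar\epsilon_i|\le C\sqrt{L\log n/\ka}=o(L)$.
\end{proof}

From now on we fix $K$, an arbitrary sequence of error vectors in $\mathcal A_n(K)$, and a convergent sequence of initial moments, which we also denote by $\bt_0,V_0$. It suffices to prove the theorems for such sequences. In particular, all $\bt_k$ and $V_k$ are now nonrandom. Under $Q$ the path $(\theta_k)$ is Gaussian, with means $\mu_k$ and covariances $\Cov_Q(\theta_j,\theta_k)=a^{|j-k|}\Sigma_{j\wedge k}$, where $\mu_0=\bt_0$, $\Sigma_0=V_0$ and
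\begin{equation}\label{rec}
\mu_{k+1}-\mu_k=\ka(\bt_k-\mu_k),\qquad \Sigma_{k+1}-\Sigma_k=(1-a^2)(V_k-\Sigma_k).
\end{equation}
We write $\E_i$, $\V_i$ and $\|\cdot\|_i$ for the mean, the variance and the $L^2$ norm under $\Pi_i$.

Given constants $M$ and $M'$, call $i\in\{1,\dots,n\}$ \emph{admissible} if
\begin{equation}\label{adm}
M^{-1}I\preceq V_k\preceq MI,\qquad |V_k-\Sigma_k|\le Mh/\ka,\qquad|\bt_k|\le M'\qquad\text{for all }k<i.
\end{equation}
By \eqref{rec} we then have $M^{-1}I\preceq\Sigma_k\preceq MI$, $|\mu_k|\le M'$ and $|\Sigma_k-\Sigma_j|\le2Mh|k-j|$ for $j,k\le i$. We shall estimate the filter at admissible indices and then deduce that every index is admissible. Constants $C,c$ may depend on the model, the tuning sequences, $K$, $M$ and $M'$. Constants $C_M,c_M$ do not depend on $M'$, and $C_0$ depends on neither $M$ nor $M'$. All estimates are for large $n$, and all $o(\cdot)$ terms are nonrandom and uniform in the indices.

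With $w=1+|\theta|$, the Runge--Kutta map satisfies
\begin{equation}\label{RK}
\begin{gathered}
|g-x|\le C_0hw,\qquad|g-x-hf|\le C_0h^2w^2,\\
\frac{|g_x-I|+|g_{xx}|}{hw}+\frac{|g_\theta-hF(x)|}{h^2w}+\frac{|g_{x\theta}|}{h}+\frac{|g_{\theta\theta}|}{h^2}\le C_0e^{C_0hw}.
\end{gathered}
\end{equation}
Indeed, each stage has the form $k=hf(x+k';\theta)$, where $k'$ is a fixed linear combination of earlier stages. By A1, the chain rule and induction, each map $x+k$ satisfies \eqref{RK}, and $g$ is a convex combination of these maps. In particular, $z_0=0$ and
\begin{equation}\label{zrec}
z_k-z_{k-1}=hF_k(\theta_k-\theta^*)+u\eta_k+\rho_k,\qquad|\rho_k|\le C_0(hw_k|z_{k-1}|+h^2w_k^2).
\end{equation}

The next lemma localizes $\Pi_i$. Let $B_i=1+h\sum_{k<i}|\bt_k|^2$ and $\cE=\cE_1+\cE_2+\cE_3$, where
\[
\cE_1=h\sum_{k=1}^iw_k^2,\qquad
\cE_2=\max_{0\le j<k\le i}\frac{u^2|\eta_{j+1}+\dots+\eta_k|^2}{h(k-j)},\qquad
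\cE_3=\frac h\ka\sum_{k=1}^i|z_k|^2 .
\]

\begin{lemma}\label{energy}
For admissible $i$, $\ \E_i\exp(c_Mn\ka\,\cE)\le\exp(C_Mn\ka B_i)$. In particular, $\E_i\cE\le C_MB_i$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{energy}]
No constant in this proof depends on $M'$. We have $d\Pi_i/dQ=e^\ell/\E_Qe^\ell$ with
\[
\ell=\sum_{k\le i}\big(\epsilon_k^\top z_k-|z_k|^2/2\big).
\]
Since $\sum_k\epsilon_k^\top z_k=\sum_js_{j,i}^\top(z_j-z_{j-1})$ and $|z_j-z_{j-1}-u\eta_j|\le Chw_j$,
\begin{equation}\label{ell}
\Big|\ell-U+\frac{n\ka}{2T}\cE_3\Big|\le C\sqrt{n\cE_1}\le Cn\ka\sqrt{\cE_1},\qquad U=u\sum_{j\le i}s_{j,i}^\top\eta_j .
\end{equation}
Under $Q$, the variable $U$ is centered normal with variance at most $Cu^2n^2\le Cn\ka$.

We first bound the denominator. Let $Q^*$ be obtained from $Q$ by replacing every $\bt_k$, including the mean of $\theta_0$, by $\theta^*$. The chain rule for relative entropy gives
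\[
{\rm KL}(Q^*|Q)\le C+C\ka\sum_{k<i}|\bt_k-\theta^*|^2\le Cn\ka B_i .
\]
Under $Q^*$ the sums $Y_k=\sum_{l\le k}\{hF_l(\theta_l-\theta^*)+u\eta_l\}$ have second moments at most $Ch/\ka\le C\ka$, and $\cE_1$ has bounded mean. So there is an event $\mathcal B$ with $Q^*(\mathcal B)\ge1/2$ on which $\cE_1\le C$, $h\sum_k|Y_k|^2\le C\ka$ and $|U|\le Cn\ka$. On $\mathcal B$, \eqref{zrec} and the Cauchy--Schwarz inequality give
\[
|z_k|^2\le C\Big(|Y_k|^2+h^2+h\sum_{l<k}|z_l|^2\Big).
\]
Gronwall's inequality yields $\cE_3\le C$, and so $\ell\ge-Cn\ka$ on $\mathcal B$. As ${\rm KL}(Q^*|Q)\ge-Q^*(\mathcal B)\log Q(\mathcal B)-\log2$, we obtain $\E_Qe^\ell\ge\exp(-Cn\ka B_i)$.

For the numerator, \eqref{ell} gives, for small $c$,
\[
\ell+cn\ka\cE\le U+2cn\ka(\cE_1+\cE_2)+Cn\ka .
\]
By \eqref{rec} and convexity, $\sum_{k\le i}|\mu_k|^2\le CnB_i$. Thus $n\ka\cE_1\le C\ka\sum_k|\theta_k-\mu_k|^2+Cn\ka B_i$. The Gaussian vector $\sqrt\ka(\theta_k-\mu_k)_{k\le i}$ has a covariance of norm at most $2M$ and trace at most $Cn\ka$. Hence $\E_Qe^{6cn\ka\cE_1}\le e^{Cn\ka B_i}$ for small $c$. The variable $n\ka\cE_2$ is the maximum of at most $n^2$ bounded multiples of $\chi^2_p$ variables, so $\E_Qe^{6cn\ka\cE_2}\le Cn^2$. Finally $\E_Qe^{3U}\le e^{Cn\ka}$. H\"older's inequality proves the first claim, and Jensen's inequality the second.
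\end{proof}

Let $\cG=\{\cE\le C_*\}$ with $C_*$ a large constant. By Lemma \ref{energy}, $\E_i[e^{C\cE};\cG^c]\le e^{-n\ka}$ for each fixed $C$ and large $n$. By \eqref{RK}, every random variable estimated below is bounded by $n^Ce^{C\cE}$ on the whole space. So $\cG^c$ contributes less than any power of $1/n$ to its moments, and \emph{we state all pathwise bounds on $\cG$ only}.

On $\cG$ we have $hw_k\le C\sqrt h$ and $h\sum_{j<l\le k}w_l\le C\sqrt{h(k-j)}$. Hence $|z_k-z_j|\le C\sqrt{h(k-j)}$. If $k>L$, the bound on $\cE_3$ provides $j\in(k-L,k]$ with $|z_j|^2\le C\sqrt\ka$. If $k\le L$, we can take $j=0$. Writing $\Phi_{k,j}=\partial x_k/\partial x_j$ and using \eqref{RK}, we get
\begin{equation}\label{path}
|z_k|\le C\ka^{1/4},\qquad|\Phi_{k,j}-I|\le\sum_{j<l\le k}|\Phi_{l,j}-\Phi_{l-1,j}|\le C\sqrt{h(k-j)} .
\end{equation}
Summation by parts now gives
\begin{equation}\label{abel}
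\Big|\sum_{k=j}^i\Phi_{k,j}^\top\epsilon_k-s_{j,i}\Big|\le C(i-j+1)\sqrt{h\log n}.
\end{equation}
Consequently the adjoint variable $\Psi_j=\sum_{k=j}^i\Phi_{k,j}^\top(\epsilon_k-z_k)$ satisfies
\begin{equation}\label{adj}
|\Psi_j|\le C\ka^{1/4}(i-j+1)+C\sqrt{(i-j+1)\log n}.
\end{equation}

We next record the integration by parts formulas. Let $X$ be a linear form in $(\theta_k-\mu_k,\eta_k)_{k\le i}$. Let $D$ denote differentiation in the nonrandom direction which moves $\theta_j$ by $v_j=\Cov_Q(\theta_j,X)$ and $\eta_j$ by $v_j'=\Cov_Q(\eta_j,X)$. The Gaussian identity $\E_Q[XY]=\E_Q[DY]$, applied to $Ye^\ell$, gives $\E_i[(X-D\ell)Y]=\E_i[DY]$. It applies here because $e^\ell$ is bounded and all derivatives involved grow at most exponentially. Taking $Y=1$, $X$ and $D\ell$, we find
\begin{equation}\label{stein}
\begin{gathered}
\E_iX=\E_iD\ell,\qquad \V_iX=\V_QX+\E_iD^2\ell+\V_i(D\ell),\\
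\|X-D\ell\|_i^2=\V_QX-\E_iD^2\ell .
\end{gathered}
\end{equation}
With $d_j=g_\theta(x_{j-1};\theta_j)v_j+uv_j'$, the chain rule and \eqref{RK} give
\begin{equation}\label{chain}
\begin{gathered}
Dz_k=\sum_{j\le k}\Phi_{k,j}d_j,\qquad D\ell=\sum_{j\le i}\Psi_j^\top d_j,\\
\Big|D^2\ell+\sum_{k\le i}|Dz_k|^2\Big|\le C\sum_{j\le i}|\Psi_j|\big(hw_j|Dz_{j-1}|^2+h|v_j||Dz_{j-1}|+h^2|v_j|^2\big).
\end{gathered}
\end{equation}

The first application shows that $\pi_i$ is nearly normal. Put $\varepsilon_n=h\ka^{-2}(\ka^{1/4}+\sqrt{\ka\log n})$, which is $O(n^{-1/8})$.

\begin{lemma}\label{normal}
Let $i$ be admissible and $X=\phi^\top(\theta_i-\mu_i)$ with $|\phi|=1$. Then
\begin{equation}\label{crude}
|Dz_k|\le C\frac h\ka a^{i-k},\qquad|D\ell|\le C\varepsilon_n,\qquad
\Big|D^2\ell+\sum_k|Dz_k|^2\Big|\le C\frac h\ka\varepsilon_n .
\end{equation}
Moreover, $|\bt_i-\mu_i|+\|\pi_i-N(\mu_i,\Sigma_i)\|_{TV}\le C\varepsilon_n$.
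\end{lemma}

\begin{proof}[Proof of Lemma \ref{normal}]
Here $v_j=a^{i-j}\Sigma_j\phi$ and $v'_j=0$, so $|d_j|\le C_Mha^{i-j}$. This gives the bound on $Dz_k$. Since $hw_j\le C\ka$, the last bracket in \eqref{chain} is at most $C(h^2/\ka)a^{i-j}$. By \eqref{adj}, $h\sum_ja^{i-j}|\Psi_j|\le C\varepsilon_n$. This proves \eqref{crude}, and \eqref{stein} then bounds $\bt_i-\mu_i$.

The density of $\pi_i$ with respect to $N(\mu_i,\Sigma_i)$ is $\varrho(\theta_i)\propto\E_Q[e^\ell\mid\theta_i]$. Decomposing the Gaussian path into its regression on $\theta_i$ and an independent residual shows that $\phi^\top\Sigma_i\nabla\log\varrho=\E_i[D\ell\mid\theta_i]$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that
\[
{\rm KL}\big(\pi_i\,|\,N(\mu_i,\Sigma_i)\big)\le\tfrac12\E_i|\Sigma_i^{1/2}\nabla\log\varrho|^2 .
\]
The right side is at most $C\varepsilon_n^2$, and Pinsker's inequality completes the proof.
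\end{proof}

The second application locates the state to within $o(\sqrt\ka)$, and is the main step. Put $\delta_k=\mu_k-\theta^*$, $b_k=F_k\delta_k$, $\nu_n=u^2\ka/h^2$ and
\begin{equation}\label{zeta}
\Omega_i=(2F_i\Sigma_iF_i^\top+\nu_nI)^{1/2},\qquad
\zeta_i=\frac1L\sum_{k=1}^i\cosh(\Omega_ii/L)^{-1}\cosh(\Omega_ik/L)\,b_k .
\end{equation}
Under A3 and for admissible $i$, the eigenvalues of $\Omega_i$ lie in $[c,C]$. Therefore $|\zeta_i|\le C\min(1,i/L)$.

\begin{lemma}\label{state}
Suppose A3 holds and $\ka\to0$. For admissible $i$ and $0\le r\le i$,
\[
\|z_r-\sqrt\ka\,\zeta_i\|_i\le o(\sqrt\ka)\,e^{\ka(i-r)/8}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{state}]
We choose $X$ so that $X-D\ell$ is nearly a coordinate of $z_r$ minus a constant, and then use the last identity of \eqref{stein}.

\emph{The choice of $X$.} Let $1\le r\le i$, and let $\phi$ be a unit eigenvector of $\Omega_i$ with eigenvalue $\omega$. Put $\beta=\omega/L$, which is $o(\ka)$, and $\gamma=2\cosh\beta-2$. Define
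\[
\lambda_k=\frac1{\cosh(\beta/2)\cosh(\beta(i+\frac12))}\times
\begin{cases}\cosh(\beta(k-\frac12))\cosh(\beta(i+\frac12-r)),&1\le k\le r,\\[2pt]
-\sinh(\beta r)\sinh(\beta(i+1-k)),&r<k\le i,\end{cases}
\]
and $\lambda_k=0$ for all other $k$. The addition formulas give
\begin{equation}\label{green}
\lambda_k-\lambda_{k+1}+\gamma\sum_{j\le k}\lambda_j=1\{k=r\},\qquad1\le k\le i.
\end{equation}
Also $|\lambda_k|\le2e^{-\beta|k-r|}$, and $|\lambda_{k+1}-\lambda_k|\le CL^{-1}e^{-\beta|k-r|}$ for $k\notin\{0,r\}$. Take
\[
X=\sum_k\lambda_k\phi^\top\{hF_k(\theta_k-\mu_k)+u\eta_k\}.
\]
Then $v_j=h\sum_ka^{|j-k|}\lambda_k\Sigma_{j\wedge k}F_k^\top\phi$ and $v_j'=u\lambda_j\phi$. Since $h^2/\ka=L^{-2}$,
\begin{equation}\label{sizes}
h|v_j|+|d_j|\le CL^{-2}e^{-\beta|j-r|},\qquad|Dz_k|\le CL^{-1}e^{-\beta(r-k)_+},\qquad\V_QX\le C/L .
\end{equation}

In the formula for $v_j$, replace $\Sigma_{j\wedge k}F_k^\top$ by $\Sigma_iF_i^\top$, at a cost $Ch(i-j+|j-k|)$. Then replace $\lambda_k$ by $\lambda_j$ for all $k\in\mathbb Z$. This costs at most $Ce^{-\beta|j-r|+\beta|j-k|}$, with an extra factor $|j-k|/L$ unless one of the two jumps of $\lambda$ separates $j$ from $k$. In that case $|j-k|\ge\min(j,|j-r|)$. As $\sum_{k\in\mathbb Z}a^{|k|}=(2-\ka)/\ka$, we obtain
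\[
\begin{gathered}
|hv_j-2L^{-2}\lambda_j\Sigma_iF_i^\top\phi|\le CL^{-2}e^{-\beta|j-r|}m_j,\\
m_j=o(1)+\sqrt{h(i-j)}+e^{-\ka|j-r|/2}+e^{-\ka j/2}.
\end{gathered}
\]
By \eqref{RK} and \eqref{path}, both $|h^{-1}g_\theta(x_{j-1};\theta_j)-F_i|$ and $|\Phi_{k,j}-I|$ are at most $Cm_j$. Moreover $L^{-2}(2F_i\Sigma_iF_i^\top+\nu_nI)\phi=\beta^2\phi$ and $\gamma=\beta^2(1+o(1))$. Therefore
\begin{equation}\label{freeze}
|\Phi_{k,j}d_j-\gamma\lambda_j\phi|\le CL^{-2}e^{-\beta|j-r|}m_j,\qquad j\le k\le i.
\end{equation}

\emph{The identity.} By \eqref{zrec}, $X=\sum_k\lambda_k\phi^\top(z_k-z_{k-1}-hb_k-\rho_k)$. Summing by parts and using \eqref{chain} and \eqref{green}, we get
\begin{equation}\label{identity}
\phi^\top z_r-h\sum_k\lambda_k\phi^\top b_k=(X-D\ell)+I_1-I_2+I_3,
\end{equation}
where
\[
I_1=\sum_k\lambda_k\phi^\top\rho_k,\qquad
I_2=\sum_{j\le k\le i}z_k^\top(\Phi_{k,j}d_j-\gamma\lambda_j\phi),\qquad
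I_3=\sum_{j\le k\le i}\epsilon_k^\top\Phi_{k,j}d_j .
\]

\emph{The estimates.} Let $\beta_0$ be the least eigenvalue of $\Omega_i/(2L)$, so that $\beta_0\le\beta/2$. Put $W_k=e^{\beta_0(i-k)}$ and $Z=\max_{k\le i}\|z_k\|_i/W_k$. Assume first that $h(i-r)\le\ka^{1/4}$.

By the Cauchy--Schwarz inequality, $|I_1|\le C(h\sum_k\lambda_k^2|z_{k-1}|^2)^{1/2}+Ch$. Hence
\[
\|I_1\|_i\le C\ka^{1/4}ZW_r+Ch .
\]
Next, $\sum_{k\ge j}\|z_k\|_i\le CLZW_j\le CLZW_re^{\beta|j-r|/2}$. So \eqref{freeze} gives
\[
\|I_2\|_i\le CZW_r\,\frac1L\sum_je^{-\beta|j-r|/2}m_j=o(1)ZW_r .
\]
By \eqref{abel} and \eqref{sizes},
\[
|I_3|\le CL^{-2}\sum_je^{-\beta|j-r|}\sqrt{(i-j+1)\log n}\le C\sqrt{\log n/L}\;W_r=o(\sqrt\ka)W_r .
\]
Finally, insert \eqref{sizes}, $|\Psi_j|\le C(i-j+1)\sqrt{\log n}$ and $h\sum_jw_j\le C$ in \eqref{chain}. This gives $|D^2\ell|\le CL^{-2}(L+i-r)\sqrt{\log n}$. By \eqref{stein}, $\|X-D\ell\|_i=o(\sqrt\ka)W_r$.

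Let $\hat z_r$ be the vector whose coordinates in an orthonormal eigenbasis of $\Omega_i$ are the sums $h\sum_k\lambda_k\phi^\top b_k$, and let $\hat z_0=0$. Then $|\hat z_r|\le ChL=C\sqrt\ka$, and \eqref{identity} yields
\begin{equation}\label{absorb}
\|z_r-\hat z_r\|_i\le o(1)(\sqrt\ka+Z)W_r .
\end{equation}
This also holds when $h(i-r)>\ka^{1/4}$, since the left side is bounded and then $W_r\ge\exp(c\ka^{-1/4})$. Dividing by $W_r$ and maximizing over $r$ shows that $Z\le C\sqrt\ka$. So the right side of \eqref{absorb} is $o(\sqrt\ka)W_r$, and $W_r\le e^{\ka(i-r)/8}$.

It remains to compare $\hat z_r$ with $\sqrt\ka\zeta_i$. If $i-r\le L$, then
\[
\lambda_k=\frac{\cosh\beta k}{\cosh\beta i}\Big\{1+O\Big(\frac{i-r+1}L\Big)\Big\}\qquad\text{for }1\le k\le r,
\]
and the remaining $i-r$ terms of both sums are bounded. Thus $|\hat z_r-\sqrt\ka\zeta_i|\le Ch(i-r+1)$, a bound which is trivial if $i-r>L$. It is at most $C(h/\ka)e^{\ka(i-r)/8}$, and $h/\ka=o(\sqrt\ka)$.
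\end{proof}

We can now compute one step of the filter.

\begin{lemma}\label{step}
Suppose A3 holds and $\ka\to0$. For admissible $i$, and for $i=0$,
\begin{align}
\Sigma_{i+1}-\Sigma_i&=-h\{\alpha\chi_i\Sigma_iF_i^\top F_i\Sigma_i+o(1)\},\label{var}\\
\delta_{i+1}-\delta_i&=L^{-1}\Sigma_iF_i^\top\{\bar\epsilon_i-\zeta_i+o(1)\}+hS_i,\label{mean}
\end{align}
where $\max(0,1-5a^i)\le\chi_i\le1$ and $|S_i|\le C(|\zeta_i|+o(1))(1+R_i)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{step}]
For $i=0$ both increments vanish and we take $\chi_0=0$. Otherwise take $X$ as in Lemma \ref{normal}, and write $d_j=ha^{i-j}(F_i\Sigma_i\phi+\Delta_j)$. By \eqref{RK}, $|\Delta_j|\le C\{|z_{j-1}|+\sqrt h+h(i-j)\}$. Put $E_j=e^{\ka(i-j)/8}$. From \eqref{path}, \eqref{abel} and Lemma \ref{state},
\begin{equation}\label{fine}
\begin{gathered}
|\Delta_j|+|\Phi_{k,j}-I|\le o(1)E_j,\qquad\|\Delta_j\|_i\le C\sqrt\ka\,(|\zeta_i|+o(1))E_j,\\
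\|\Psi_j-s_{j,i}+(i-j+1)\sqrt\ka\,\zeta_i\|_i\le o(\sqrt\ka)(i-j+1)E_j .
\end{gathered}
\end{equation}
By \eqref{chain}, $D\ell=h\ka^{-3/2}(\phi^\top\Sigma_iF_i^\top H+H')$, where
\[
H=\ka^{3/2}\sum_ja^{i-j}\Psi_j,\qquad H'=\ka^{3/2}\sum_ja^{i-j}\Delta_j^\top\Psi_j .
\]
We have $\ka^2\sum_{j\le i}a^{i-j}(i-j+1)=1+O(e^{-\ka i/2})$ and $e^{-\ka i/2}|\zeta_i|\le C/(\ka L)$. Hence \eqref{fine} gives
\[
\|H-\bar\epsilon_i+\zeta_i\|_i=o(1),\qquad\E_i|H'|\le C\sqrt\ka\,(|\zeta_i|+o(1))(1+R_i),
\]
the latter by the Cauchy--Schwarz inequality in each term. Since $\phi^\top(\delta_{i+1}-\delta_i)=\ka\E_iD\ell$ and $H$ does not depend on $\phi$, this proves \eqref{mean}.

Split $\Psi_j=s_{j,i}+(\Psi_j-s_{j,i})$ in $H'$. Use the $L^2$ bound on $\Delta_j$ for the first part and the pathwise bound for the second. This gives $\|H'\|_i\le C\sqrt\ka R_i+o(1)$, and therefore
\[
\V_i(D\ell)\le h^2\ka^{-3}\{o(1)+C\ka\log n\}=o(h/\ka).
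\]
By \eqref{fine} we also have $Dz_k=(h/\ka)\{(a^{i-k}-a^i)F_i\Sigma_i\phi+o(1)e^{-\ka(i-k)/2}\}$. Now \eqref{stein} and \eqref{crude} yield
\[
(1-a^2)\phi^\top(V_i-\Sigma_i)\phi=-\frac{h^2}{\ka^2}\chi_i|F_i\Sigma_i\phi|^2+o(h),\qquad
\chi_i=(1-a^2)\sum_{k=1}^i(a^{i-k}-a^i)^2 .
\]
Summing the geometric series gives the bounds on $\chi_i$, and \eqref{var} follows from \eqref{rec} and A2.
\end{proof}

In the next two proofs, $M$ and $M'$ are large enough that $i=1$ is admissible, and $i^*$ is the largest admissible index. If the inequalities in \eqref{adm} also hold at $k=i^*$, then $i^*=n$.

\begin{proof}[Proof of Theorem \ref{fixed}]
Choose $M$ with $2M^{-1}I\preceq V_0\preceq(M/2)I$, and let $i\le i^*$. Since $\ka$ is bounded below, \eqref{stein} and \eqref{crude} give $|V_i-\Sigma_i|\le Ch^2\log n$. By \eqref{rec},
\[
|\Sigma_i-V_0|+|V_i-V_0|\le Ch\log n .
\]
So the first two conditions of \eqref{adm} hold at $i^*$.

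For the third, note that $\max_k|z_k|\le C_0\sqrt\cE$. By \eqref{path} and \eqref{abel},
\[
|\Psi_j|\le|s_{j,i}|+C_0(i-j+1)\sqrt\cE+o(1)(i-j+1)^{3/2}.
\]
Together with $|d_j|\le C_Mha^{i-j}$ and Lemma \ref{energy}, this gives $|\bt_i-\mu_i|\le C_Mh(R_i+\sqrt{B_i})$. We sum \eqref{rec}, using Lemma \ref{noise} and the monotonicity of $B_i$, to get $|\bt_i|\le C_M\sqrt{B_i}$. Thus $B_{i+1}\le(1+C_Mh)B_i$, and $|\bt_i|$ is bounded by a constant that does not depend on $M'$. Taking $M'$ larger than this constant, we conclude that $i^*=n$. The total variation statement follows from Lemma \ref{normal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $M'=M$. All indices below are at most $i^*$.

\emph{The covariance.} By \eqref{var},
\begin{equation}\label{prec}
\Sigma_{i+1}^{-1}-\Sigma_i^{-1}=h\{\alpha\chi_iF_i^\top F_i+o(1)\}.
\end{equation}
Since $h\sum_i(1-\chi_i)\le5h/\ka\to0$, summation gives $\Sigma_i^{-1}=J(t_i)+o(1)$. Then \eqref{rec} and \eqref{var} give $|V_i-\Sigma_i|\le(C_0+o(1))h/\ka$, and so $V_i=J(t_i)^{-1}+o(1)$. For large $M$, the first two conditions of \eqref{adm} hold at $i^*$.

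\emph{The fast component of the mean.} Multiplying \eqref{mean} by $F_i$ and using $h=o(1/L)$, we get
\[
b_{i+1}-b_i=L^{-1}\{G(t_i)(\bar\epsilon_i-\zeta_i)+o(1)(1+R_i)\}.
\]
The matrix $G$ varies by $o(1)$ over a block. So Lemma \ref{noise} gives
\begin{equation}\label{fast}
b_k-b_j=-G(t_j)\frac1L\sum_{l=j}^{k-1}\zeta_l+o(1),\qquad0\le k-j\le L.
\end{equation}
We claim that, for each $\varepsilon>0$,
\begin{equation}\label{claim}
\max_i|b_i|\le C_0+o(1),\qquad\max_{i:\,t_i\ge\varepsilon}(|b_i|+|\zeta_i|)\to0 .
\end{equation}
Take any sequence $i_n\le i^*$. Along a subsequence, $t_{i_n}\to t$, $\nu_n\to\nu$ and $i_n/L\to\tau_\infty\in[0,\infty]$. Put $G=G(t)$ and $\Omega=(2G+\nu I)^{1/2}$. These matrices are positive definite and commute. By \eqref{fast}, $b_k$ is a bounded and asymptotically Lipschitz function of $k/L$, so the Arzel\`a--Ascoli theorem applies to it and to its translates.

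If $\tau_\infty<\infty$, then $t=0$. Along a further subsequence, $(b_k,\zeta_k)_{k\le i_n}$ converges uniformly as a function of $\tau=k/L$. By \eqref{zeta} and \eqref{fast}, the limit satisfies
\[
b'=-G\zeta,\qquad\zeta'=b-\Omega\tanh(\Omega\tau)\zeta,\qquad b(0)=F_0(\bt_0-\theta^*),\quad\zeta(0)=0 .
\]
The function $b^\top G^{-1}b+|\zeta|^2$, which is the usual Lyapunov function of an adaptive observer, has derivative $-2\zeta^\top\Omega\tanh(\Omega\tau)\zeta\le0$. Hence $\lim|b_{i_n}|\le C_0$.

If $\tau_\infty=\infty$, use the time $\tau=(k-i_n)/L\le0$. Along a further subsequence the convergence is locally uniform, and dominated convergence in \eqref{zeta} gives $\zeta(\tau)=\int_{-\infty}^\tau e^{-\Omega(\tau-s)}b(s)\,ds$. Thus $(b,\zeta)$ is a bounded solution on $(-\infty,0]$ of
\[
b'=-G\zeta,\qquad\zeta'=b-\Omega\zeta .
\]
In a common eigenbasis of $G$ and $\Omega$, this splits into planar systems with negative trace and positive determinant. It is therefore exponentially stable, and its only solution bounded on $(-\infty,0]$ is zero. So $b_{i_n}\to0$ and $\zeta_{i_n}\to0$. Since $t_{i_n}\ge\varepsilon$ forces $i_n/L\ge\varepsilon/\sqrt\ka\to\infty$, the two cases prove \eqref{claim}.

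Splitting the sum at $t_i=\varepsilon$, using Lemma \ref{noise} and then letting $\varepsilon\to0$, we deduce
\begin{equation}\label{small}
h\sum_{i\le i^*}(|b_i|+|S_i|)\to0 .
\end{equation}

\emph{The slow component of the mean.} Let $P(t)$ be the Euclidean projector onto $\ker F_*(t)$. It is continuously differentiable by A3, and $PF_*^\top=0$. Put $\psi_i=P(t_i)\Sigma_i^{-1}\delta_i$. The projector annihilates the leading term of \eqref{prec}, and $P(t_i)\Sigma_i^{-1}$ annihilates the whole first term of \eqref{mean}. Since $\delta_{i+1}-\delta_i=o(1)$ by Lemma \ref{normal}, we obtain
\[
\psi_{i+1}-\psi_i=h\{\dot P(t_i)J(t_i)\delta_i+O(|S_i|)+o(1)\}.
\]
By \eqref{transport}, the function $\psi=PJ\delta$ satisfies $\dot\psi=\dot PJ\delta$ and $\psi(0)=\psi_0+o(1)$.

If $F_*v=0$ and $PJv=0$, then $v^\top Jv=v^\top PJv=0$, so $v=0$. By compactness, $|v|\le C_0(|PJv|+|F_*v|)$ for all $v$ and $t$. Consequently
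\begin{equation}\label{recover}
|\delta_i-\delta(t_i)|\le C_0\big(|\psi_i-\psi(t_i)|+|b_i|\big)+o(1).
\end{equation}
Combining these facts with \eqref{small} gives
\[
|\psi_i-\psi(t_i)|\le C_0h\sum_{k<i}|\psi_k-\psi(t_k)|+o(1),
\]
and Gronwall's inequality shows that $\max_i|\psi_i-\psi(t_i)|\to0$.

Now \eqref{claim}, \eqref{recover} and Lemma \ref{normal} give $|\bt_i|\le C_0+o(1)$. For large $M$ the third condition of \eqref{adm} therefore holds at $i^*$, and $i^*=n$. The same three results give $\bt_i=\theta^*+\delta(t_i)+o(1)$ uniformly over $t_i\ge\varepsilon$. Together with $\Sigma_i=J(t_i)^{-1}+o(1)$, Lemma \ref{normal} yields the convergence in total variation.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
If $\sqrt n\ka\not\to0$, then A2 holds along a subsequence on which $\ka$ converges. By Theorem \ref{fixed} or Theorem \ref{main}, $\pi_n$ is then close to a normal law with a fixed nonsingular covariance, so it does not concentrate. In (ii) we have $\alpha=T/c^2$. The limit is ${\rm tr}\,J(T)^{-1}+|\delta(T)|^2$, which is at most $(q+\Lambda^2)|J(T)^{-1}|$ by \eqref{conserve}. In the original units, $|J(T)^{-1}|\le\sigma^2/(\alpha\lambda_*)$.
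\end{proof}

\begin{proof}[Proof of Corollary \ref{refine}]
Apply the last sentence of Theorem \ref{main} inductively, with limiting prior moments $\theta^*+\delta^{(k)}$ and $J_k^{-1}$. The initial condition in \eqref{transport} is the stated projection, and \eqref{conserve} preserves its length. If $x^*(T)=x_0$, then $\delta^{(k)}$ already lies in $\ker F(x_0)$.
\end{proof}

\end{document}
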